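# A sharp √2 correction of Wald intervals for matrix-covariate regression with an overspecified rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank regression on a matrix covariate supplies a Wald interval for each coefficient, which is justified when the fitted rank equals the true rank. In practice the fitted rank is chosen generously, and under the global null it is always too large. We determine how much coverage can be lost. For a $p\times q$ covariate with separable information, the limit law of every studentized coefficient has tails no heavier than those of $N(0,\kappa^2)$, where $\kappa=(\sqrt p+\sqrt q)/\sqrt{p+q}\le\sqrt2$. This holds in all dimensions, at all levels, and for every true rank not exceeding the fitted one. The constant is asymptotically sharp for each aspect ratio. Thus the worst-case coverage of a nominal 95% interval is 83.4%, and widening it by $\kappa$ restores validity. Without separability, no dimension-free constant suffices.

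## 1 Introduction

Gene-gene interactions and electroencephalography both lead to a response $Y$ with a covariate $M\in\mathbb R^{p\times q}$ and confounders $Z\in\mathbb R^m$. Hung and Jou (2016) analyze such data by the normal or logistic model
$$g\{E(Y|Z,M)\}=\gamma+\xi^TZ+\mathrm{vec}(\eta)^T\mathrm{vec}(M),\qquad \eta=AB^T,\tag{1}$$
where $A$ and $B$ have $r\le\min(p,q)$ columns. They attach a standard error to each entry of $\hat\eta$. These yield confidence intervals and the test statistic $T_{\max}$, the largest squared studentized entry.

For $r<\min(p,q)$, their asymptotic normality theorem requires the true coefficient $\eta_0$ to have rank exactly $r$. However, they recommend taking $r$ as large as the sample permits, and they use $T_{\max}$ to test $\eta_0=0$. Two questions follow.

- (Q1) How far can the coverage of the interval fall when $r>\mathrm{rank}(\eta_0)$?
- (Q2) Can it be repaired without estimating the rank or changing the estimator?

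The usual theory of low-rank intervals assumes the correct rank (Anderson, 1999; Chen *et al.*, 2019; Xia and Yuan, 2021). Choi, Kwon, and Liao (2023) allow a bounded overspecified rank in growing dimensions. They use a different, bias-corrected estimator and require nonvanishing loadings for the target entries. Choudhury, Das, and Chatterjee (2026) bootstrap a nuclear-norm estimator after recovering the rank by thresholding, and Liao *et al.* (2026) give rates for surplus principal components. None of these results answers (Q1).

Closest in spirit is the theory of Wald statistics at singular points (Drton and Xiao, 2016; Pillai and Meng, 2016). For a quadratic constraint in $d$ variables, Drton and Xiao obtain the stochastic upper bound $\chi^2_d/4$, which grows with the dimension. Our statistic involves a truncated singular value decomposition rather than a polynomial, and we show that its square is bounded by $2\chi_1^2$ in every dimension.

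Section 2 states this bound and its sharpness. Section 3 turns it into a testing procedure, and Section 4 discusses its limits. All proofs are in the Appendix.

## 2 The Wald Interval under an Overspecified Rank

### 2.1 Model specification

Write $X=(1,Z^T,\mathrm{vec}(M)^T)^T$ and $\beta=(\gamma,\xi^T,\mathrm{vec}(\eta)^T)^T$. Let $V_0$ be the Fisher information for $\beta$, and let $J=([V_0^{-1}]_\eta)^{-1}$ be the efficient information for $\eta$. Here $[\cdot]_\eta$ denotes the block belonging to $\eta$.

Following Hung and Jou, $\hat\beta$ is a global maximizer of the average log-likelihood (half the negative mean squared residual in the normal model) minus $\frac\lambda2\|A\|_F^2\|B\|_F^2$. Let $\hat\Delta$ be the Jacobian of $(\gamma,\xi,A,B)\mapsto\beta$ at the estimate, and $\hat V$ the plug-in estimate of $V_0$. Their covariance estimate is
$$\hat\Sigma=\hat\Pi\hat V\hat\Pi,\qquad \hat\Pi=\hat\Delta\{\hat\Delta^T(\hat V+\lambda I)\hat\Delta\}^+\hat\Delta^T .$$
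For nonzero $x\in\mathbb R^p$ and $y\in\mathbb R^q$, define
$$t_n(x,y)=\frac{\sqrt n\,x^T(\hat\eta-\eta_0)y}{\{(y\otimes x)^T[\hat\Sigma]_\eta(y\otimes x)\}^{1/2}} .$$
This covers single entries and averages over rectangular blocks. We use two conditions.

- (C1) The observations are i.i.d. from (1), with $p,q,m$ fixed and $r_0=\mathrm{rank}(\eta_0)\le r$. The matrix $E(XX^T)$ is finite and positive definite, and $\lambda=o_p(n^{-1/2})$.
- (C2) For some positive definite $\Omega_1,\Omega_2$ and some real $\omega$,
$$J=\Omega_2\otimes\Omega_1+\omega\,\mathrm{vec}(\Omega_1\eta_0\Omega_2)\,\mathrm{vec}(\Omega_1\eta_0\Omega_2)^T.$$

The matrices $\Omega_1,\Omega_2$ need not be known.

**Remark 1.** Condition (C2) holds in the normal interaction model $M=G_1G_2^T$, $Z=(G_1^T,G_2^T)^T$, when the marker sets $G_1,G_2$ are independent. Indeed, the residual of $M$ on $(1,Z)$ is $(G_1-EG_1)(G_2-EG_2)^T$. It also holds in the logistic model when $M$ is matrix normal and independent of $Z$. There, after whitening, the part of $M$ orthogonal to $\eta_0$ is independent of $Z$ and of the linear predictor.

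### 2.2 Asymptotic property

Put
$$\kappa_{p,q}=\frac{\sqrt p+\sqrt q}{\sqrt{p+q}},\qquad\text{so that}\qquad \kappa_{p,q}^2=1+\Big\{1-\frac{(p-q)^2}{(p+q)^2}\Big\}^{1/2}\le2 .\tag{2}$$

**Theorem 2.** *Under (C1)–(C2), for all nonzero $x,y$ and all $s>0$,*
$$\limsup_{n\to\infty}P\{|t_n(x,y)|>s\}\le2\Phi(-s/\kappa_{p,q}).$$

The core of Theorem 2 is a nonasymptotic inequality. Let $W$ be a $p\times q$ matrix of independent standard normals, and let $W_{[k]}=\sum_{h\le k}\sigma_hu_hv_h^T$ be its best rank-$k$ approximation. Put $a=\sum_{h\le k}u_h(1)^2$ and $b=\sum_{h\le k}v_h(1)^2$. With $\mathcal N$ an independent standard normal, define
$$t(p,q,k;c)=\frac{c\,\mathcal N+W_{[k]}(1,1)}{\sqrt{c^2+a+b-ab}} .\tag{3}$$
When $r>r_0$, the limit of $t_n(x,y)$ is either standard normal or $t(p-r_0,q-r_0,r-r_0;c)$. The term $c\,\mathcal N$ comes from the correctly specified directions. It vanishes exactly when $\eta_0^Tx=0$ and $\eta_0y=0$.

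**Theorem 3.** *For all $1\le k\le\min(p,q)$, $c\ge0$ and $s>0$,*
$$P\{|t(p,q,k;c)|>s\}\le2\Phi(-s/\kappa_{p,q}).$$

Gordon's inequality $E\sigma_1\le\sqrt p+\sqrt q$ (Davidson and Szarek, 2001) suggests this constant, but is slightly too weak for our proof. The following identity supplies the missing margin.

**Theorem 4.** *Let $p\ge q\ge2$, $d=p-q$ and $l_j=\sigma_j^2$. Then*
$$El_1+(d^2-1)El_1^{-1}+6E\Xi=2(p+q)-5,\qquad \Xi=\sum_{j\ge3}\frac{l_j}{(l_1-l_j)(l_2-l_j)} .\tag{4}$$
*If $q\ge3$, then $El_1\le(\sqrt{p-5/4}+\sqrt{q-5/4})^2$. Unless $(p,q)$ is $(2,2)$ or $(3,2)$,*
$$El_1\le\kappa_{p,q}^2\,(p+q-5/2).\tag{5}$$

### 2.3 Sharpness

Let $U_k$ denote the first coordinate of a uniform unit vector in $\mathbb R^k$.

**Theorem 5.** *Fix $k$, and let $p,q\to\infty$ with $p/(p+q)\to\tau\in(0,1)$. Put $\kappa=\sqrt\tau+\sqrt{1-\tau}$. Then*
$$t(p,q,k;0)\stackrel d\to\kappa\,U_k\{\tau/Q_1+(1-\tau)/Q_2\}^{-1/2},$$
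*where $Q_1,Q_2\sim\chi_k^2$ and $U_k$ are independent. For $k=1$ this law is exactly $N(0,1)$, whatever $\tau$ is. As $k\to\infty$ it tends to $N(0,\kappa^2)$.*

Theorems 2 and 5 answer (Q1). Over all models satisfying (C1)–(C2), the infimum of the limiting coverage of the nominal $1-\alpha$ interval is exactly
$$2\Phi(z_{1-\alpha/2}/\sqrt2)-1 .$$

**Remark 6.** For an entry whose row and column of $\eta_0$ vanish, one surplus component costs nothing in high dimensions, although it is pure noise. Two surplus components already do harm. For $k=2$ and $\tau=1/2$, the squared limit is four times the tetrad law of Drton and Xiao (2016, Theorem 4.2). The two-sided tail is therefore $e^{-s^2/2}-s\sqrt{\pi/2}\,\Phi(-s)$, which is $0.085$ at $s=1.96$.

Condition (C2) cannot be dropped.

**Theorem 7.** *For all $s,\delta>0$ there is a normal model satisfying (C1), with Gaussian $M$, $q=2$, $r=1$ and $\eta_0=0$, in which $\liminf_nP\{|t_n(e_1,e_1)|>s\}>1-\delta$.*

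## 3 Detecting the Significance of Entries of $\eta$

Theorem 2 answers (Q2) by the following procedure.

---

**Widened Wald procedure**

1. Fit (1) with any $r\ge r_0$, and multiply each standard error of $\hat\eta$ by $\kappa_{p,q}$.
2. Form intervals and Bonferroni tests with the usual normal quantiles.
3. Reject $\eta_0=0$ when $T_{\max}>\kappa_{p,q}^2z^2_{1-\alpha/(2pq)}$.

---

Under (C1)–(C2), each interval has limiting coverage at least $1-\alpha$. By the union bound, the limiting familywise error rate is at most $\alpha$. This holds at every $\eta_0$ of rank at most $r$, whereas the resampling schemes of Hung and Jou generate data under the global null. No refitting is needed. For the dimensions of their PSQI data ($19\times4$) and EEG data ($10\times10$), the multipliers are $1.33$ and $1.41$.

## 4 Conclusion

With separable information, overspecifying the rank inflates a studentized coefficient by a factor of at most $\sqrt2$, and no smaller universal factor works. The constant $\kappa_{p,q}$ is optimal for each limiting aspect ratio. We do not claim that it is optimal for each fixed $(p,q,r)$.

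Theorem 2 is pointwise in $\eta_0$, and no constant can make it uniform. To see this in the limit experiment, replace $W$ by $W+\theta e_1e_1^T$ with $\theta\ne0$ fixed. The two laws are contiguous as $p,q\to\infty$. For fixed $k$, the estimate of $\theta$ and its standard error therefore both tend to zero, and the interval misses $\theta$.

Two questions remain open. We do not know whether Theorem 2 extends to linear contrasts that are not bilinear. Nor do we know whether $|t(p,q,1;0)|$ is stochastically smaller than $|\mathcal N|$ in every finite dimension.

## Appendix

We write $\le_{st}$, $\le_{cx}$ and $\le_{icx}$ for the stochastic, convex and increasing convex orders. Factors in a product of random variables are independent unless stated otherwise. We use $\chi_DU_D\sim N(0,1)$ and $\sqrt{\mathrm{Beta}(k/2,j/2)}\,U_k\sim U_{k+j}$, with the convention $\mathrm{Beta}(\cdot,0)=1$. For $p\ge q$, the eigenvalues $l_1>\dots>l_q>0$ have density
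$$\varpi\propto\prod_il_i^{\,\nu-1}e^{-l_i/2}\prod_{i<j}(l_i-l_j)_+,\qquad \nu=(d+1)/2 .$$

### A.1 Proof of Theorem 4

We integrate by parts in the manner of Aomoto (1987), keeping the boundary terms. Let $r_j=1/(l_1-l_j)$ for $j\ge2$, and let $C$ be the integral of $l_1r_2\varpi$ over the wall $l_1=l_2$. Integrating $\partial_j(l_jr_j\varpi)$ and $\partial_1(l_1r_j\varpi)$ over the ordered region gives
$$E\,r_j\Big\{\nu-\frac{l_j}2+\sum_{i\ne1,j}\frac{l_j}{l_j-l_i}\Big\}=C\,1\{j=2\},\tag{6}$$
$$E\,r_j\Big\{\nu-\frac{l_1}2+\sum_{i\ne1,j}l_1r_i\Big\}=-C\,1\{j=2\}.\tag{7}$$
All other boundary terms vanish. Subtracting (7) from (6) at $j=2$ gives $2C=\frac12+E\Xi$.

Put $G=\sum_{j\ge2}r_j$, and note that
$$l_jr_j=l_1r_j-1,\qquad \frac{l_jr_j-l_ir_i}{l_j-l_i}=l_1r_ir_j .$$
Summing twice (6) minus (7) over $j\ge2$ therefore gives $3C=E\{(\nu-l_1/2)G\}+q-1$. Integrating $\partial_1\varpi$ and $\partial_1(l_1\varpi)$ gives
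$$EG=\tfrac12-(\nu-1)El_1^{-1},\qquad E(l_1G)=\tfrac12El_1-\nu .$$
Eliminating $C$ yields (4).

Now let $q\ge3$. Summing (6) over $j\ge3$ and using $r_j\ge1/l_1$ gives
$$E\Xi+\frac12E\sum_{j\ge3}l_jr_j=E\Big\{\nu\sum_{j\ge3}r_j+l_1\sum_{3\le i<j}r_ir_j\Big\}\ge\frac{(p-2)(q-2)}2El_1^{-1}.$$
The trace $S=\sum_il_i\sim\chi^2_{pq}$ is independent of the ratios of the eigenvalues, and $S\ge2(l_2-l_j)$. Hence
$$E\sum_{j\ge3}l_jr_j=(pq-2)\,E\sum_{j\ge3}\frac{l_jr_j}S\le\frac{pq-2}2E\Xi .$$
It follows that
$$6E\Xi\ge\frac{12(p-2)(q-2)}{pq+2}El_1^{-1}\ge El_1^{-1}.$$

Put $\mu=El_1$ and $K=p+q-5/2$. By (4) and Jensen's inequality, $\mu+d^2/\mu\le2K$. Thus
$$\mu\le K+\sqrt{K^2-d^2}=(\sqrt{p-5/4}+\sqrt{q-5/4})^2 ,$$
and (5) follows from (2) because $K<p+q$.

If $q=2$ and $d\ge2$, then (4) gives $\mu\le K+\sqrt{K^2-d^2+1}$ with $K=d+3/2$. In this case (5) follows from $(d^2-1)/(d+3/2)^2\ge d^2/(d+4)^2$. ∎

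### A.2 Proof of Theorem 3

Assume $p\ge q$. If $k=q$, then $W_{[k]}=W$ and $b=1$, so (3) is standard normal. Let $k<q$, and put $D=p+q-k\ge3$ and $\kappa=\kappa_{p,q}$.

The two matrices of singular vectors may be taken Haar distributed, independent of each other and of the singular values. Hence
$$W_{[k]}(1,1)=\sqrt{ab}\,\rho\,U_k,\qquad \rho^2=\sum_{h\le k}l_h\bar v_h^2,$$
where $\bar v$ is an independent uniform unit vector in $\mathbb R^k$. The variables $a,b,\rho,U_k$ are independent, with $a\sim\mathrm{Beta}(k/2,(p-k)/2)$ and $b\sim\mathrm{Beta}(k/2,(q-k)/2)$.

Lemma 8 removes the random denominator of (3). Lemma 9 reduces what remains to a convex-order bound on $\rho$, and Lemma 10 proves that bound. Together they prove the theorem.

**Lemma 8.** *Let $\rho\ge0$ satisfy $|\rho U_D|\le_{st}\kappa|\mathcal N|$ for some $\kappa\ge1$. Let $k\ge1$ and $i,j\ge0$ be integers with $k+i+j=D$. Let $a\sim\mathrm{Beta}(k/2,i/2)$ and $b\sim\mathrm{Beta}(k/2,j/2)$ be independent of each other and of $(\mathcal N,\rho,U_k)$. Put $z=ab$ and $w=a+b-ab$. Then, for all $c\ge0$ and $s>0$,*
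$$P\{|c\,\mathcal N+\rho\sqrt z\,U_k|>s\sqrt{c^2+w}\}\le2\Phi(-s/\kappa).\tag{8}$$

*Proof.* The case $c=0$ follows from $c>0$ by Fatou's lemma. Fix $s$, and let $\Psi(k,i,j)$ be the supremum over $c>0$ of the left side of (8).

*Step 1: a comparison principle.* Call $w'\in(0,1]$ a *spread* of $w$ if two conditions hold. First, $E(w'|z)=E(w|z)$. Second, for each $y\in(0,1)$ the measure
$$\pi_y(dz)=E\{(w'-y)_+-(w-y)_+;\ z\in dz\}$$
has a density $z^{k/2-1}K_y(z)$ with $K_y$ nonnegative and nonincreasing. We take $(z,w')$ independent of $(\mathcal N,\rho,U_k)$, and claim that replacing $w$ by $w'$ cannot decrease the left side of (8).

Let $F_z(w)$ be the probability in (8) for fixed $(z,w)$. Since $c>0$, it has uniformly bounded first and second derivatives in $w\in[0,1]$. By Taylor's formula, the change caused by the replacement is
$$\int_0^1\Big\{\int F_z''(y)\,\pi_y(dz)\Big\}dy .$$
Under $\pi_y$, the variable $\sqrt zU_k$ is the first coordinate of a vector $x\in\mathbb R^k$ with density proportional to $K_y(|x|^2)$. It is therefore symmetric and unimodal. The same is true of $c\,\mathcal N+\rho\sqrt zU_k$, since scale mixtures and convolutions preserve this property. The two-sided tail function of such a law is convex and nonincreasing. As $s\sqrt{c^2+w}$ is concave in $w$, the function $w\mapsto\int F_z(w)\pi_y(dz)$ is convex. The inner integral is thus nonnegative, which proves the claim.

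*Step 2: a recursion.* Let $i\ge1$ and $j\ge2$. Take $(b,f,e)\sim\mathrm{Dirichlet}(k/2,j/2-1,1)$ independent of $a$, with $f=0$ if $j=2$. Then $w=b+af+ae$. Given these variables, draw $I\sim\mathrm{Bernoulli}(a)$ and put $w'=b+af+Ie$. The conditional mean of $w'$ is $w$, and
$$E\{(w'-y)_+-(w-y)_+\mid a,f,b\}=\big[\min\{(1-a)(y-b-af),\ a(1-f+af-y)\}\big]_+ .$$
This is nonincreasing in $b$. Given $(a,f)$, the density of $z=ab$ is proportional to $z^{k/2-1}$ on $(0,a(1-f))$. Hence $w'$ is a spread of $w$.

On $\{I=0\}$ we have $a\sim\mathrm{Beta}(k/2,i/2+1)$. Put $\zeta=b+f$ and $b'=b/\zeta\sim\mathrm{Beta}(k/2,j/2-1)$. Then $a,b',\zeta$ are independent, $z=\zeta ab'$, and $w'=\zeta(a+b'-ab')$. Given $\zeta$, this is the problem $(k,i+2,j-2)$ with $c/\sqrt\zeta$ in place of $c$.

On $\{I=1\}$ we have $a\sim\mathrm{Beta}(k/2+1,i/2)$. Put $b'=b+e\sim\mathrm{Beta}(k/2+1,j/2-1)$. Then $w'=a+b'-ab'$, and $b/b'\sim\mathrm{Beta}(k/2,1)$ is independent of $(a,b')$. Since $\sqrt{b/b'}\,U_k\sim U_{k+2}$, this is the problem $(k+2,i,j-2)$. Therefore
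$$\Psi(k,i,j)\le\frac i{k+i}\Psi(k,i+2,j-2)+\frac k{k+i}\Psi(k+2,i,j-2).\tag{9}$$

Among the finitely many triples with sum $D$, choose a maximizer of $\Psi$ with the largest $k$. By (9) and the symmetry in $(i,j)$, it has $ij=0$ or $i=j=1$. It remains to treat these two cases.

*Step 3: the case $ij=0$.* Here $w=1$ and $\sqrt zU_k\sim U_D$. The statistic has the form $\mathcal N\cos\phi+\rho U_D\sin\phi$. Its conditional two-sided tail probability increases with $|\rho U_D|$, so it is dominated by a centered normal variable of variance $\cos^2\phi+\kappa^2\sin^2\phi\le\kappa^2$. This bound also holds for a random $\phi$ independent of $(\mathcal N,\rho,U_D)$.

*Step 4: the case $i=j=1$.* Put $\alpha=k/2$ and $v=1-w=(1-a)(1-b)$. By a change of variables, $(z,v)$ has law $C_\alpha z^{\alpha-1}dz\,m_z(dv)$, where $C_\alpha=\Gamma(\alpha+\frac12)^2/\Gamma(\alpha)^2$ and
$$m_z(dv)=\frac{2\,dv}{\pi\sqrt{v\{(1+z-v)^2-4z\}}},\qquad0<v<(1-\sqrt z)^2 .$$
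Let $R(v)={}_2F_1(\frac12,\frac12;1;v)$, and let the positive measure $dR$ on $[0,1)$ include a unit atom at $0$. Put $m_z'(dv)=1\{v<1-z\}\,dR(v)$. Termwise integration and Gauss's summation formula give
$$\int(1-v)^\alpha dR(v)={}_2F_1(\tfrac12,\tfrac12;\alpha+1;1)=\alpha/C_\alpha\qquad\text{for all }\alpha>0.$$
Consequently, for $\epsilon\in\{0,1\}$ and all $\alpha>0$, both $m_z$ and $m'_z$ give the same value
$$\int_0^1z^{\alpha-1}\int(1-v)^\epsilon\,m_z(dv)\,dz=C_\alpha^{-1}\{1-(2\alpha+1)^{-2}\}^\epsilon .$$
By uniqueness of the Mellin transform and continuity, $m_z$ and $m_z'$ have equal mass and equal first moment for each $z\in(0,1)$.

Define $w'=1-v'$, where $(z,v')$ has law $C_\alpha z^{\alpha-1}dz\,m_z'(dv')$. With $v_0=1-y$,
$$K_y(z)=C_\alpha\int(v_0-v)_+\,(m_z'-m_z)(dv).$$
While $(1-\sqrt z)^2>v_0$, the contribution of $m_z'$ is constant in $z$. The contribution of $m_z$ increases, because $(1+z-v)^2-4z$ decreases in $z$. Once $(1-\sqrt z)^2\le v_0$, the equality of masses and first moments gives
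$$K_y(z)=C_\alpha\int_{v<1-z}(v-v_0)_+\,dR(v),$$
which is nonnegative and nonincreasing. Since $K_y$ is continuous, $w'$ is a spread of $w$.

Finally, $z/w'\sim\mathrm{Beta}(\alpha,1)$ is independent of $w'$, and $D=k+2$. The new statistic is thus $(c\,\mathcal N+\sqrt{w'}\rho U_D)/\sqrt{c^2+w'}$, and Step 3 applies. ∎

Put $\delta_D=D-(E\chi_{D-1})^2$. Watson's (1959) inequality $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+\frac14}$ gives $0<\delta_D<3/2$.

**Lemma 9.** *Let $D\ge3$ and $\rho>0$. Then $|\rho U_D|\le_{st}\kappa|\mathcal N|$ under either of the conditions*

*(a) $\rho^2/\kappa^2+\delta_D\le_{icx}\chi_D^2$;*

*(b) $\rho/\kappa\le_{icx}\chi_{D-1}$.*

*Proof.* Take $\kappa=1$. Since $|U_D|$ has a nonincreasing density, $v\mapsto P(|U_D|>v)$ is a positive mixture of functions $(v_0-v)_+$. It therefore suffices to prove, for all $y_0>0$,
$$E(y_0^{-1}-\rho^{-1})_+\le E(y_0^{-1}-\chi_D^{-1})_+ .\tag{10}$$
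Define
$$h(y)=1/E(\chi_D^{-1}\mid\chi_D>y)=E(\chi_{D-1}\mid\chi_{D-1}>y),\qquad \Lambda(y)=E(\chi_D^2\mid\chi_D>y)-h(y)^2 .$$
Differentiating $P(\chi_D>y)\Lambda(y)$ shows that
$$\Lambda(y)=E\{\psi(\chi_D)\mid\chi_D>y\},\qquad\psi(y)=\{h(y)-y\}^2\{1+2h(y)/y\}.$$
The mean residual life $h(y)-y$ is nonincreasing, because $\chi_{D-1}$ has a log-concave density. So are $h(y)/y$, $\psi$ and $\Lambda$. Hence $\Lambda(y)\le\Lambda(0)=\delta_D$.

Let $\mathcal A=\{\rho>y_0\}$. We may assume $P(\mathcal A)>0$, and we choose $y$ with $P(\chi_D>y)=P(\mathcal A)$. Under (a),
$$E(\rho^2+\delta_D\mid\mathcal A)\le y^2+\frac{E(\chi_D^2-y^2)_+}{P(\mathcal A)}=h(y)^2+\Lambda(y),$$
so $E(\rho\mid\mathcal A)\le h(y)$. Under (b), since $P(\mathcal A)\ge P(\chi_{D-1}>y)$,
$$E(\rho\mid\mathcal A)\le y+\frac{E(\chi_{D-1}-y)_+}{P(\mathcal A)}\le h(y).$$
In both cases Jensen's inequality gives $E(\rho^{-1}\mid\mathcal A)\ge1/h(y)$. The left side of (10) is therefore at most $E(y_0^{-1}-\chi_D^{-1};\chi_D>y)$, which is at most the right side. ∎

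**Lemma 10.** *Let $p\ge q>k\ge1$. Then $\rho^2=\sum_{h\le k}l_h\bar v_h^2$ satisfies (a) or (b), with $D=p+q-k$ and $\kappa=\kappa_{p,q}$.*

*Proof.* We begin with two auxiliary facts. First,
$$\theta\chi^2_\mu+\delta\le_{icx}\chi^2_{\mu'}\qquad\text{if }0<\theta\le1,\ \delta\ge0,\ \theta\mu+\delta\le\mu' .\tag{11}$$
Indeed, for a gamma process with $\Gamma_u\sim\chi^2_u$ we have $E(\Gamma_{\theta\mu}|\Gamma_\mu)=\theta\Gamma_\mu$. Moreover, $\Gamma_{\mu'}-\Gamma_{\theta\mu}$ is independent of $\Gamma_{\theta\mu}$ and has mean at least $\delta$.

Second,
$$l_1\le_{cx}\chi^2_\mu,\qquad\mu=El_1 .\tag{12}$$
To see this, note that the joint density of the $\log l_i$, multiplied by $e^{l_1/2}$, is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence the ratio of the densities of $l_1$ and $\chi^2_\mu$ is log-concave in $\log l_1$, and it exceeds one on an interval. The means agree, so the cut criterion of Karlin and Novikoff (1963) gives (12).

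*The main case: $k\le q-2$ or $p-q\ge2$.* Given $l_1,\dots,l_{h-1}$, the remaining eigenvalues have the density $\varpi$ for dimensions $(p-h+1,q-h+1)$, tilted by $\prod_{i<h\le j}(l_i-l_j)_+$. This tilt is nonincreasing in each remaining coordinate. The density $\varpi$ is multivariate totally positive of order two, since $(x-y)_+$ is totally positive of order two. Under such a density, increasing functions are nonnegatively correlated (Dykstra and Hewett, 1978; Karlin and Rinott, 1980).

The conditional law of $l_h$ is therefore stochastically smaller than the law of the top eigenvalue in dimensions $(p-h+1,q-h+1)$. Successive quantile coupling gives independent variables $\tilde l_h\ge l_h$, $h\le k$, with these laws.

None of these pairs of dimensions is $(2,2)$ or $(3,2)$, and $\kappa_{p-h+1,q-h+1}\le\kappa$ by (2). Thus (5), (11) and (12) give
$$\tilde l_h/\kappa^2+\tfrac32\le_{icx}\chi^2_{D+k+1-2h}.$$
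Conditioning on $\bar v$, we obtain
$$\rho^2/\kappa^2+\tfrac32\le_{icx}\sum_{h\le k}S_h\bar v_h^2,\qquad S_h\sim\chi^2_{D+k+1-2h}\ \text{independent}.$$

Let $T$ be the lower triangular Bartlett factor of a $k\times k$ standard Wishart matrix with $D$ degrees of freedom. Its squared column norms are independent, with $(D-h+1)+(k-h)$ degrees of freedom, so we may take them to be the $S_h$. Averaging $|T\bar v|^2$ over the signs of the $\bar v_h$ gives $\sum_hS_h\bar v_h^2$. Hence $\sum_hS_h\bar v_h^2\le_{cx}|T\bar v|^2$. Since $T^TT$ and $TT^T$ have the same eigenvalues, $|T\bar v|^2\sim\chi^2_D$. This proves (a).

*The remaining cases: $k=q-1$ and $p-q\le1$.* Here $D=p+1$.

Suppose $q\ge3$. For an independent uniform unit vector $x\in\mathbb R^q$, we have $\sum_{h\le q}l_hx_h^2\sim\chi_p^2$. Its first $k$ terms have the law of $\rho^2\cdot\mathrm{Beta}(k/2,1/2)$. Thus $\frac kq\rho^2\le_{icx}\chi^2_p$, and so $\rho^2\le_{icx}\frac32\chi^2_p$. Since $\kappa^2>1.98$ and $p\ge3$, we have $3p/(2\kappa^2)+\frac32\le p+1$. Now (11) gives (a).

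If $(p,q)=(3,2)$, then $\rho^2=l_1$ has mean $5$ by (4). Also $\kappa^2=1+2\sqrt6/5$, so
$$5/\kappa^2<2.53<8/\pi=4-\delta_4 .$$
Thus (11) and (12) give (a).

If $p=q=2$, the explicit formula for the singular values gives $\rho=(R_1+R_2)/\sqrt2$, with independent $R_i\sim\chi_2$. Hence $\rho/\sqrt2\le_{cx}\chi_2$, which is (b). ∎

### A.3 Proof of Theorem 2

*Step 1: the limit experiment.* This is the standard argument for constrained estimators (Chernoff, 1954; Geyer, 1994), and it does not use (C2).

The minimum of $\|A\|_F^2\|B\|_F^2$ subject to $AB^T=\eta$ is the squared nuclear norm of $\eta$. Thus $\hat\beta$ maximizes a concave function over $\mathrm{rank}(\eta)\le r$. Put $h=\sqrt n(\beta-\beta_0)$. After centering and rescaling, this function converges in law, locally uniformly, to $h^TS-\frac12h^TV_0h$ with $S\sim N(0,V_0)$. The penalty contributes only $O(\lambda\sqrt n)$. Concavity and the feasibility of $h=0$ give $\hat h=O_p(1)$.

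By Skorokhod's representation, we may assume that the convergence is almost sure. Maximizing over $(\gamma,\xi)$ leaves $-\frac12\|H-\mathcal W\|_J^2$ up to a constant, where $H=\sqrt n(\eta-\eta_0)$ and $\mathrm{vec}(\mathcal W)\sim N(0,J^{-1})$.

Choose row and column coordinates in which $\eta_0=\mathrm{diag}(L,0)$, with $L$ an invertible diagonal $r_0\times r_0$ matrix. Partition all matrices accordingly, and put $k=r-r_0$. Such a change preserves bilinear contrasts, and both terms involving $\lambda$ remain negligible. For bounded $H$ and large $n$,
$$\mathrm{rank}(\eta_0+H/\sqrt n)=r_0+\mathrm{rank}\{H_{22}-n^{-1/2}H_{21}(L+H_{11}/\sqrt n)^{-1}H_{12}\}.$$
The constraint sets therefore converge to $\{H:\mathrm{rank}(H_{22})\le k\}$. Hence $\sqrt n(\hat\eta-\eta_0)$ converges to the point $H^*$ of this set that is $J$-nearest to $\mathcal W$. This point is almost surely unique, as for any closed set.

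Suppose $H_{22}^*$ has rank $k$. The same Schur complement shows that $\hat\eta$ eventually has rank $r$. It also shows that the column and row spaces of $\hat\eta$ converge to those of $\mathrm{diag}(L,H^*_{22})$. Let $\mathcal T$ be the tangent space to the rank-$r$ matrices at the latter matrix. The range of $\hat\Delta$ then converges to $\mathbb R^{1+m}\oplus\mathcal T$.

For positive definite $V$, the matrix $\Delta(\Delta^TV\Delta)^+\Delta^T$ depends continuously on $V$ and the range of $\Delta$, and on nothing else. Therefore
$$[\hat\Sigma]_\eta\to O(O^TJO)^{-1}O^T,\tag{13}$$
where the columns of $O$ form a basis of $\mathcal T$.

*Step 2: separable information.* Under (C2), choose the coordinates by first whitening with $\Omega_1^{1/2}$ and $\Omega_2^{1/2}$ and then rotating. Now $J$ is block diagonal, and it is the identity on the blocks $12$, $21$ and $22$. Thus $W=\mathcal W_{22}$ is standard Gaussian and independent of the other blocks. Moreover, $H^*_{22}=W_{[k]}$, and $H^*=\mathcal W$ on the other blocks.

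Write $x=(x_1,x_2)$ and $y=(y_1,y_2)$. Let $c_0^2$ be the variance of $x^T\mathcal Wy-x_2^TWy_2$, and put $c_1=|x_2||y_2|$. Note that $c_0=0$ exactly when $x_1=0$ and $y_1=0$.

Suppose $k\ge1$ and $c_1>0$. Rotate $x_2$ and $y_2$ onto the first axes. The projection of $e_1e_1^T$ onto the tangent space at $W_{[k]}$ has squared norm $1-(1-a)(1-b)$. By (13),
$$t_n(x,y)\stackrel d\to\frac{c_0\mathcal N+c_1W_{[k]}(1,1)}{\sqrt{c_0^2+c_1^2(a+b-ab)}}=t(p-r_0,q-r_0,k;c_0/c_1).$$
Theorem 3 applies, and $\kappa_{p-r_0,q-r_0}\le\kappa_{p,q}$. If $c_0>0$ and either $k=0$ or $c_1=0$, the limit is standard normal.

*Step 3: the degenerate case.* There remains the case $k=0$, $x_1=0$, $y_1=0$. Take $|x_2|=|y_2|=1$. Then
$$x^T(\hat\eta-\eta_0)y=x_2^T\hat\eta_{21}\hat\eta_{11}^{-1}\hat\eta_{12}y_2 .$$
The range of $[\hat\Sigma]_\eta$ lies in the tangent space at $\hat\eta$. The variance estimate is therefore the delta-method variance of this function of $(\eta_{11},\eta_{12},\eta_{21})$. The gradient with respect to $\eta_{11}$ is $O_p(n^{-1})$ and is negligible. With the independent standard Gaussian vectors $g_1=\mathcal W_{21}^Tx_2$ and $g_2=\mathcal W_{12}y_2$, (13) gives
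$$t_n(x,y)\stackrel d\to\frac{g_1^TL^{-1}g_2}{(|L^{-1}g_1|^2+|L^{-1}g_2|^2)^{1/2}} .$$
Its absolute value is at most $|g_1^TL^{-1}g_2|/|L^{-1}g_2|$, which has the law of $|\mathcal N|$. ∎

### A.4 Proof of Theorem 5

By Section A.2,
$$t(p,q,k;0)=\rho\,U_k\,(a^{-1}+b^{-1}-1)^{-1/2}.$$
We have $(pa,qb)\stackrel d\to(Q_1,Q_2)$. Also $\sigma_k\le\rho\le\sigma_1$, and both bounds are asymptotic to $\sqrt p+\sqrt q$, by Geman (1980) and the Marchenko–Pastur law. This gives the stated limit.

For $k=1$, the convolution rule for the stable law of index $1/2$ (Shepp, 1964; Drton and Xiao, 2016, Section 1) gives
$$\tau/Q_1+(1-\tau)/Q_2\sim\kappa^2/\chi_1^2 .$$
Since $U_1$ is a random sign, the limit is $N(0,1)$. As $k\to\infty$, we have $\sqrt kU_k\stackrel d\to\mathcal N$ and $Q_i/k\to1$ in probability. ∎

### A.5 Proof of Theorem 7

The construction uses the classical degeneration of a rational normal scroll to a cone over a rational normal curve. Let $p$ be odd, and let $\mathcal H$ be the $(p+1)$-dimensional space of $p\times2$ Hankel matrices. Put
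$$H(\theta)=(\cos^{p-1}\theta,\ \cos^{p-2}\theta\sin\theta,\ \dots,\ \sin^{p-1}\theta)^T(\cos\theta,\ \sin\theta).$$
Its entries span the same space of functions as $\cos j\theta$ and $\sin j\theta$ for $j=1,3,\dots,p$. We can therefore choose an inner product on $\mathcal H$ in which $H(\theta)$ has orthonormal coordinates
$$\sqrt{2/(p+1)}\,(\cos j\theta,\ \sin j\theta)_{j=1,3,\dots,p}.$$
Then $\|H\|=1$, $H'\perp H$ and $\|H'\|^2=p(p+2)/3$.

Fix a complement $\mathcal K$ of $\mathcal H$, with any inner product, and set $\|\eta\|_J^2=\|\eta_{\mathcal H}\|^2+\epsilon^{-2}\|\eta_{\mathcal K}\|^2$. This information is realized by the normal model with unit error variance, no confounders and $\mathrm{vec}(M)\sim N(0,J)$. By Step 1 of Section A.3, $t_n(e_1,e_1)$ converges to the Wald ratio $t^\epsilon$ at the rank-one matrix that is $J$-nearest to $\mathcal W$, on the event that this ratio is defined.

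The $p$-dimensional space $\{u(\cos\theta,\sin\theta):u\in\mathbb R^p\}$ meets $\mathcal H$ exactly in the span of $H(\theta)$. It therefore projects onto $\mathcal K$. In $J$-orthonormal coordinates, the matrices of rank at most one are thus
$$(\sigma H(\theta)+\epsilon S_\theta K,\ K),\qquad\sigma\ge0,\quad\theta\in\mathbb R/2\pi\mathbb Z,\quad K\in\mathcal K,$$
for linear maps $S_\theta:\mathcal K\to H(\theta)^\perp\subset\mathcal H$ that are smooth in $\theta$. In these coordinates, the $(1,1)$ entry of $(H,K)$ is $H(1,1)+\epsilon K(1,1)$. Also $\mathcal W=(\mathcal W_1,\mathcal W_2)$ is standard Gaussian for every $\epsilon$.

At $\epsilon=0$, the nearest point has $K=\mathcal W_2$ and $\hat\sigma=\max_\theta\langle\mathcal W_1,H(\theta)\rangle$. Its angle $\hat\theta$ is almost surely unique, and is uniform by stationarity. The parameterization is jointly smooth in $(\epsilon,\sigma,\theta,K)$ and is an immersion at this point. The minimizers are bounded uniformly in $\epsilon$. Hence the nearest points and their tangent spaces converge as $\epsilon\to0$. Since $H(\theta)$ has $(1,1)$ entry $\cos^p\theta$,
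$$|t^\epsilon|\to\hat\sigma\Big(1+\frac{3p}{p+2}\tan^2\hat\theta\Big)^{-1/2}\qquad\text{almost surely}.$$

The vectors $H(\pi i/(p+1))$, $i=0,\dots,p$, are orthonormal. Thus $\hat\sigma$ is at least the maximum of $p+1$ independent standard normals, and the right side tends to infinity in probability as $p\to\infty$. Choose $p$ large and then $\epsilon$ small. ∎
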